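# On the convergence of adaptive kinetic simulated annealing beyond the stability limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi (2020) proposed a kinetic annealing method, IAKSA, that flattens the target function above its running minimum. One of his experiments runs its explicit Euler scheme with a step about 200 times the stability limit of the unmodified scheme. We ask whether the step needs to be small at all, and show that it does not. For a dissipative Morse function with bounded Hessian and any fixed step in $(0,2)$, the iterates converge in probability to the global minimizers, with error $\epsilon_k^{1-o(1)}$ in value at temperature $\epsilon_k$. The instability does have a cost: it creates a critical cooling exponent $2/3$. With a flattening that depends only on the dimension, the schedule $\epsilon_k=k^{-a}$ succeeds on every such target if $a<2/3$. If $2/3<a<1$, the running minimum can stall above the true minimum even on a convex quadratic.

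## 1. Introduction

Let $U:\mathbb R^d\to\mathbb R$ be a target function with infimum $U_{min}$. The explicit Euler scheme for kinetic simulated annealing (KSA), with step size $\eta$ and cooling schedule $(\epsilon_k)$, is
$$X_{k+1}=X_k+\eta Y_k,\qquad Y_{k+1}=(1-\eta)Y_k-\eta F_k+\sqrt{2\eta\epsilon_k}\,N_k. \tag{1.1}$$
Here the $N_k$ are independent standard Gaussian vectors and $F_k=\nabla U(X_k)$. In a direction of curvature $\lambda$ the linearized recursion has determinant $1-\eta+\eta^2\lambda$, so it is unstable once $\eta\lambda>1$.

Following Fang et al. (1997), Choi (2020) replaces $U/\epsilon$ by
$$H_{\epsilon,c}(x)=\int_{U_{min}}^{U(x)}\frac{du}{f((u-c)_+)+\epsilon}+\ln\big(f((U(x)-c)_+)+\epsilon\big).$$
His adaptive method, IAKSA, ties the threshold $c=c_k$ to the running minimum, or *record*, $\mathcal M_k=\min_{j\le k}U(X_j)$. Its Euler scheme is (1.1) with
$$F_k=g_k\nabla U(X_k),\qquad g_k=\begin{cases}1,&U(X_k)\le c_k,\\[2pt] \epsilon_k\dfrac{1+f'(U(X_k)-c_k)}{f(U(X_k)-c_k)+\epsilon_k},&U(X_k)>c_k.\end{cases} \tag{1.2}$$

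Choi's theorems concern continuous time and require $f'(0)=0$. His experiment on the Rastrigin function uses $f=\frac12\arctan$ and an initial step for which $\eta\lambda\approx198$ at the global minimizer. He reports that IAKSA nevertheless settles there, while KSA does not. This suggests a question: *does IAKSA need a small step, and if not, what does a large step cost?*

The modification does not remove the instability. At each new record $g_k=1$, so the scheme takes the full unstable step and is thrown a distance of order one. It then moves by increments of order $\sqrt\epsilon$ and needs about $1/\epsilon$ iterations to come back. On its return it beats the old record by about $\sqrt\epsilon$ and is thrown out again. The record should therefore descend at speed about $\epsilon^{3/2}$, which points to the exponent $2/3$. Once the record is within $\epsilon$ of $U_{min}$, the force is no larger in order than the noise, and the ejections stop. We turn this picture into a proof.

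Kinetic annealing in continuous time was analyzed by Monmarché (2018) and Journel and Monmarché (2022). The discrete-time results of Gelfand and Mitter (1991), Tang and Zhou (2021), He et al. (2022) and Wang and Zhu (2026) use vanishing steps and logarithmic cooling with a constant that depends on $U$. The closest fixed-step result we know is that of Engquist et al. (2022), who obtain algebraic convergence for gradient descent with state-dependent noise. Their step lies below the stability limit, and their schedule uses the volumes of sublevel sets and the condition number at the minimizer.

Our estimates near a minimizer use power test functions in the manner of Lamperti (1960). The underlying comparison with a Bessel process, and the condition $\nu>0$ below, appear in Miclo (2023) and Benaïm and Miclo (2024) for a diffusion that knows $U_{min}$. The running-minimum threshold goes back to Fang et al. (1997).

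The contributions of this paper are as follows.

1. **Convergence with no condition linking the step to the target.** Theorem 1.1 holds for every fixed $\eta\in(0,2)$, however large the curvature of $U$. This range only ensures that the friction factor satisfies $|1-\eta|<1$.

2. **A cooling threshold created by the discretization.** Theorem 1.2 shows that the exponent $2/3$ in Theorem 1.1 is sharp, even when there is no local minimum to escape from.

3. **The critical exponent over all targets.** Theorem 1.3 shows that the only other restriction in Theorem 1.1 is also sharp.

### 1.1. Notations

A *minimizer* is a local minimizer, and $\Lambda$ bounds the operator norm of $\nabla^2U$. The constants $c,C>0$ may change from line to line and may depend on the data in Assumption 1.1. We write $u\asymp w$ if $cw\le u\le Cw$. Probability and expectation given $\mathcal F_k=\sigma(N_0,\dots,N_{k-1})$ are denoted by $\mathbb P_k$ and $\mathbb E_k$.

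### 1.2. Overview of the main results

**Assumption 1.1.**

1. $d\ge2$ and $U$ is $C^2$ with bounded Hessian. It satisfies $x\cdot\nabla U(x)\ge c|x|^2-C$, and its critical points are nondegenerate.
2. $f$ is $C^1$ and non-decreasing on $[0,\infty)$, both $f$ and $f'$ are bounded, $f(0)=0$ and $f'(0)>0$. Moreover,
$$\beta:=1+1/f'(0),\qquad \nu:=\beta-d/2>0.$$
3. The step $\eta\in(0,2)$ and the initial point $(X_0,Y_0)$ are fixed.
4. The schedule is positive, non-increasing and tends to $0$, with $\epsilon_k\le C\epsilon_{2k}$. The threshold $c_k$ is a function of $X_0,\dots,X_k$ with $0\le c_k-\mathcal M_k\le C\epsilon_k$.

Set $\sigma=3/2$ if every minimizer of $U$ is global, and $\sigma=\max\{3/2,1+\nu\}$ otherwise.

**Theorem 1.1** (Convergence with a fixed step). *Under Assumption 1.1, suppose that $\epsilon_k\ge ck^{-a}$ for some $a<1/\sigma$. For every $\alpha>0$ there is a constant $B$ such that, for all $k$ and all $\delta\in(0,1]$,*
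$$\mathbb P\big(U(X_k)>U_{min}+\delta\big)\le B\,\epsilon_k^{-\alpha}\Big(\frac{\epsilon_k}{\delta}\Big)^{\nu}.$$

**Theorem 1.2** (Stalling). *Under Assumption 1.1, let $\eta\le1$ and $\epsilon_k\asymp k^{-a}$ with $2/3<a<1$. Suppose that $U$ has a unique global minimizer $x_*\notin\{X_0,X_1\}$, and that the smallest eigenvalue $\lambda$ of $\nabla^2U(x_*)$ satisfies $\eta^2\lambda>2$. Then*
$$\mathbb P\big(\inf_kU(X_k)>U_{min}\big)>0.$$

**Theorem 1.3** (Trapping). *Under Assumption 1.1, let $\epsilon_k\asymp k^{-a}$ with $1/(1+\nu)<a<1$. If $x_*$ is a minimizer with $U(x_*)\le\mathcal M_1$, then $X_k\to x_*$ with positive probability.*

Thus the critical cooling exponent over all targets and steps is $\min\{2/3,1/(1+\nu)\}$. For example, $f=\frac{2}{d-1}\arctan$ gives $\nu=1/2$. For every $U$ and $\eta$ as above and all $0<a'<a<2/3$, the schedule $\epsilon_k=k^{-a}$ then yields
$$k^{a'}\big(U(X_k)-U_{min}\big)\to0\quad\text{in probability}.$$
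No parameter here depends on $U$. Theorem 1.2, applied to $U=\lambda|x|^2/2$, shows that no admissible $f$ extends this to $a\in(2/3,1)$.

**Remark 1.1.** The exponents do not depend on the curvature or the barrier heights, but the constant $B$ does, and we do not estimate it. We do not decide the boundary cases $a=2/3$ and $a=1/(1+\nu)$.

### 1.3. The Rastrigin experiment

The function $20+\sum_{i=1}^2(x_i^2-10\cos2\pi x_i)$ satisfies Assumption 1.1. Indeed, a degenerate critical point would need a coordinate with both $\cos2\pi x_i=-1/(20\pi^2)$ and $|x_i|=31.41\ldots$, which is impossible.

The Hessian at the origin is $(2+40\pi^2)I$. Choi starts from $\eta=0.5$ and shrinks the step so slowly that it stays above the stability limit for over five million iterations. His $f$ gives $\nu=2$. With the step held at $0.5$, Theorem 1.1 proves convergence for his logarithmic schedule and for every $\epsilon_k=k^{-a}$ with $0<a<1/3$. His two Ackley benchmarks do not satisfy Assumption 1.1.

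### 1.4. Organization of the paper

Section 2 proves Theorem 1.1. Section 3 treats fast cooling and proves Theorems 1.2 and 1.3.

## 2. Proof of Theorem 1.1

We first show that large forces occur only rarely, because each opportunity for one is also an opportunity to lower the record. We then bound the time between such opportunities. Section 2.6 combines the two estimates.

### 2.1. The force and a change of variables

Put $Z_k=X_k+Y_k$ and $h_k=U(X_k)-\mathcal M_k=(U(X_k)-\mathcal M_{k-1})_+$. Then
$$Z_{k+1}=Z_k-\eta F_k+\sqrt{2\eta\epsilon_k}\,N_k,\qquad X_{k+1}=(1-\eta)X_k+\eta Z_k. \tag{2.1}$$
The noise reaches the position with a lag. Given $\mathcal F_{k-2}$, the record $\mathcal M_{k-1}$ is known and $X_k$ is Gaussian with covariance $2\eta^3\epsilon_{k-2}I$. In particular, $(X_2,\dots,X_n)$ has an everywhere positive density.

Since $f(u)\asymp u\wedge1$, we have
$$g_k\asymp\frac{\epsilon_k}{\epsilon_k+h_k\wedge1}. \tag{2.2}$$
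Also, $g_kh_k/\epsilon_k\to\beta$ when $h_k\to0$ and $h_k/\epsilon_k\to\infty$. Using (2.2) outside this range, we find for each $\kappa>0$ constants $K_0,w_0$ such that, whenever $K_0\epsilon_k\le w\le w_0$,
$$h_k\ge w\ \Rightarrow\ g_k\le(\beta+\kappa)\frac{\epsilon_k}{w},\qquad h_k\le w\ \Rightarrow\ g_k\ge(\beta-\kappa)\frac{\epsilon_k}{w}. \tag{2.3}$$

### 2.2. Lyapunov function and moment estimates

**Lemma 2.1.** *Let $V_k=|Z_k|^2+|Y_k|^2$ and $p\in\mathbb N$. There is $R$ such that, for large $k$,*
$$\mathbb E_kV_{k+1}^p\le(1-c\epsilon_k)V_k^p+C\mathbf 1_{\{V_k\le R^2\}}.$$
*Consequently $\mathbb E_jV_k^p\le V_j^p+C/\epsilon_k$ for large $j\le k$, and $\mathbb EV_k^p\le C/\epsilon_k$.*

**Proof.** Let $V'$ be the value of $V_{k+1}$ when $N_k=0$. If $|X_k|$ exceeds a large constant, then $h_k\ge1$ and $g_k\asymp\epsilon_k$, so
$$V'-V_k\le-c\epsilon_k|X_k|^2-c|Y_k|^2+C\epsilon_k|X_k||Y_k|+C\epsilon_k^2|X_k|^2\le-c\epsilon_kV_k.$$
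Otherwise $F_k$ is bounded, and $V'-V_k\le-c|Y_k|^2+C\le-cV_k+C$. Expanding Gaussian moments gives $\mathbb E_kV_{k+1}^p\le V'^p+C\epsilon_k(1+V'^{p-1})$, and the first claim follows.

The others follow by induction, since $1/\epsilon_k$ is non-decreasing. All moments are finite at finite times because $|F_k|\le C(1+|X_k|)$. ∎

### 2.3. Contacts with the record level

For the rest of Section 2 we work in a window of times $j\ge k_0$ on which $\epsilon\le\epsilon_j\le C\epsilon$, with $\epsilon$ small. Its length is at most a power of $1/\epsilon$. We keep the temperature constant after the window, which does not affect the iterates inside it.

Put $L=\ln(1/\epsilon)$. We use three scales,
$$s=K\sqrt\epsilon,\qquad v=\sqrt\epsilon\,L^{0.7},\qquad \ell=\sqrt\epsilon\,L^{0.8},$$
where the constant $K\ge1$ is chosen in Section 2.5. The symbol $\epsilon^{o(1)}$ denotes a positive deterministic quantity whose logarithm is $o(L)$. An event is *negligible* if its probability is $O(\epsilon^p)$ for every $p$.

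Fix a small $\alpha\in(0,\nu)$. We often use the following *repetition* argument. Suppose that, from any starting time, an event occurs within $n$ steps with conditional probability at least $\epsilon^{o(1)}$, or in conditional expected time at most $n$. Then its failure to occur within $n\epsilon^{-\alpha}$ steps is negligible.

Define
$$\zeta=\inf\{j\ge k_0:\ |N_{j-1}|>L^{0.6}\ \text{ or }\ V_j>\epsilon^{-1/2}\}.$$
By Lemma 2.1, it is negligible that $\zeta$ falls in the window. All submartingales and supermartingales below are stopped at $\zeta$ at the latest. The first $|N_j|$ exceeding $L^{0.6}$ has $p$-th moment $O(L^p)$, so their expectations stay bounded when they are stopped on leaving a fixed ball.

**Lemma 2.2.** *There is $A\ge1$, depending only on $U$, with the following property for small $s$. If $x$ is at distance at least $As$ from all minimizers and $G=|\nabla U(x)|$, then $B(x,As)$ contains a ball of radius $cs$ on which*
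$$U\le U(x)-3s(G+s).$$

**Proof.** By Assumption 1.1, $G$ is at least $c_1$ times the distance from $x$ to the finite set of critical points. Put $t=As$.

If $G\ge c_1t$, move a distance $t\min\{1/2,c_1/\Lambda\}$ along $-\nabla U(x)$. If $G<c_1t$, then $x$ is within $t$ of a critical point whose Hessian has a negative eigenvalue. In that case move a distance $t/2$ along a corresponding eigenvector, oriented so that the linear term is non-positive.

Either move lowers $U$ by at least $c_2t(G+t)$, with $c_2$ independent of $A$. Since $U$ is $(G+\Lambda t)$-Lipschitz on $B(x,t)$, half of this drop persists on a ball of radius $ct$. Take $A=\max\{1,6/c_2\}$. ∎

We call a time $j$

- a *contact* if $X_j$ is at distance at least $As$ from all minimizers and $h_j\le s(|\nabla U(X_j)|+s)$;
- an *interruption* if it is a contact or $j\ge\zeta$;
- *calm* if $|Y_j|\le v$.

If $j$ is not an interruption, then (2.2) gives
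$$|F_j|\le C\sqrt\epsilon. \tag{2.4}$$
If in addition $X_j$ is at distance at least $As$ from the minimizers, then
$$\mathcal M_j=\mathcal M_{j-1},\qquad |F_j|\le C\epsilon/s+C\epsilon|\nabla U(X_j)|\le C_0\sqrt\epsilon/K, \tag{2.5}$$
with $C_0$ independent of $K$. Between interruptions we therefore have
$$|Y_{j+1}|\le|1-\eta|\,|Y_j|+C\sqrt\epsilon\,L^{0.6}. \tag{2.6}$$
So calmness persists until the next interruption, and any $L^2$ consecutive times without interruption end in a calm time.

Lemma 2.2 also shows that a contact implies
$$\min_{B(X_j,As)}U\le\mathcal M_j-2\epsilon. \tag{2.7}$$
In particular, there are no contacts once $\mathcal M_j\le U_{min}+\epsilon$.

For a level $b$, let $D(b)$ be $\epsilon$ plus the distance from $b$ to the critical values of $U$. Cut $(U_{min}+\epsilon,U(X_0)]$ dyadically around the critical values into $O(L)$ intervals $I$, closed on the right, with $|I|\le D_I:=\inf_ID$. Cut also at $U(x)+\epsilon$ for each minimizer $x$. We call these intervals *stages*.

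**Lemma 2.3.** *For every stage $I$ and stopping time $i\ge k_0$,*
$$\mathbb E_i\,\#\{j:\ i<j<\zeta,\ j\text{ is a contact},\ \mathcal M_{j-1}\in I\}\le\epsilon^{o(1)}\sqrt{D_I/\epsilon}.$$

**Proof.** The time $i+1$ contributes at most one. For $j\ge i+2$, condition on $\mathcal F_{j-2}$ and suppose that $b=\mathcal M_{j-1}\in I$. Let $\varphi$ be the conditional density of $X_j$. Let $S$ be the set of positions at which $j$ is a contact and $|N_{j-2}|\le L^{0.6}$.

Take $x\in S$, and put $G=|\nabla U(x)|$ and $e=(b-U(x))_+$. On the ball given by Lemma 2.2 we have $U\le b-2s(G+s)-e$. The value $U(x)$ is within $CG^2$ of a critical value, so $D(b)\le C(G+s)^2+e$. Hence
$$s\sqrt{D(b)}\le Cs(G+s)+e.$$
The ball therefore lies in $S'=\{U\le b-c\sqrt{\epsilon D_I}\}$.

For $y\in B(x,As)$ the Gaussian density satisfies $\varphi(x)\le e^{CL^{0.6}}\varphi(y)$. By Fubini's theorem,
$$\int_S\varphi\le\frac{Ce^{CL^{0.6}}}{s^d}\int_S\int_{S'\cap B(x,As)}\varphi(y)\,dy\,dx\le Ce^{CL^{0.6}}\int_{S'}\varphi.$$
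Each visit to $S'$ lowers the record by at least $c\sqrt{\epsilon D_I}$. This can happen at most $C\sqrt{D_I/\epsilon}$ times while the record is in $I$. Summing over $j$ completes the proof. ∎

### 2.4. Motion near a minimizer

Let $n_0=2\lceil L^{0.9}\rceil$.

**Lemma 2.4.** *Fix $\kappa>0$. Let $i$ be a calm stopping time, and let $y$ be $\mathcal F_i$-measurable with $|y-Z_i|\le3\ell$. With conditional probability at least $\epsilon^{o(1)}$, either there is an interruption in $[i,i+n_0]$, or both $X_{i+n_0}$ and $Z_{i+n_0}$ lie in $B(y,\kappa\sqrt\epsilon)$.*

**Proof.** Choose target points that move from $Z_i$ to $y$ in increments of at most $\sqrt\epsilon$ during the first $n_0/2$ steps, and then rest at $y$. By (2.4), each step before an interruption puts $Z$ within $\kappa'\sqrt\epsilon$ of its next target with probability at least $c(\kappa')>0$. The total probability is at least $e^{-Cn_0}=\epsilon^{o(1)}$.

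During the second half, (2.1) gives
$$|X_{j+1}-y|\le|1-\eta|\,|X_j-y|+\eta\kappa'\sqrt\epsilon.$$
The claim follows for small $\kappa'$. ∎

Put $p_\pm=2+2(\nu\pm\alpha)$.

**Lemma 2.5.** *For all small enough $r>0$ the following holds when $\epsilon$ is small. Take a minimizer, placed at the origin, with value $m$. Let $j$ be calm and not an interruption, with $|Z_j|\le r$.*

*(i) If $\mathcal M_j\ge m$ and $|Z_j|\ge\ell$, then for $p\in\{2,p_-\}$,*
$$\mathbb E_j|Z_{j+1}|^p\le|Z_j|^p-c\epsilon|Z_j|^{p-2}.$$

*(ii) Let $0\le z\le r^2$ and $\rho_j^2=|Z_j|^2+z$. If $\mathcal M_j\le m+\epsilon-\Lambda z$ and $\rho_j\ge\ell$, then*
$$\mathbb E_j\rho_{j+1}^{p_+}\ge\rho_j^{p_+}+c\epsilon\rho_j^{p_+-2}.$$

**Proof.** In case (i) set $z=0$. Write $t=|Z_j|^2/\rho_j^2\in[0,1]$. By Taylor's formula and (2.4),
$$\frac{\mathbb E_j\rho_{j+1}^p-\rho_j^p}{\eta p\rho_j^{p-2}}=\epsilon_j\big(d+(p-2)t\big)-F_j\cdot X_j+O\big(|F_j|(|Y_j|+|F_j|)\big)+O(\epsilon^{3/2}/\rho_j). \tag{2.8}$$
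The last term is $o(\epsilon)$, and $|Y_j|+|F_j|=o(\rho_j)$. Near the origin, $x\cdot\nabla U(x)=(2+o(1))(U(x)-m)$ and $x\cdot\nabla U(x)\asymp|x||\nabla U(x)|$. Below, $\kappa$ can be made arbitrarily small by decreasing $r$ and $\epsilon$.

(i) Apply (2.3) with $w=U(X_j)-m\ge h_j$. This gives $F_j\cdot X_j\ge(2\beta-\kappa)\epsilon_j$. The first error term in (2.8) is $o(F_j\cdot X_j)$. Since $d+p-2-2\beta\le-2\alpha$, the right side of (2.8) is at most $-c\epsilon$.

(ii) Apply (2.3) with $w=U(X_j)-m+\Lambda z-\epsilon\le h_j$, noting that $w\asymp\rho_j^2$. Then $|F_j|\le C\epsilon/\rho_j$, so the first error term is $o(\epsilon)$. Since $U(X_j)-m\le\Lambda|X_j|^2$,
$$F_j\cdot X_j\le(2\beta+\kappa)\epsilon_j\frac{|X_j|^2}{|X_j|^2+z}=(2\beta+\kappa)\epsilon_jt+o(\epsilon).$$
The affine function $d+(p_+-2-2\beta-\kappa)t$ equals $d$ at $t=0$ and $2\alpha-\kappa$ at $t=1$. The right side of (2.8) is therefore at least $c\epsilon$. ∎

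### 2.5. Return to the record level

Given a record value $b$, call a minimizer *open* if it is global or its value is less than $b-\epsilon$. Call it *closed* otherwise. Define
$$\Delta=\min\big(\{1\}\cup\{\epsilon+|U(x)-b|:\ x\text{ is closed}\}\big).$$

**Proposition 2.1.** *Let $i$ be a calm stopping time and $b=\mathcal M_i$. With conditional probability at least $c$, within $\epsilon^{-1-2\alpha}\Delta^{-\nu}$ steps either an interruption occurs or $Z$ comes within $\ell$ of an open minimizer.*

**Proof.** Call this event *success*. Until success all times are calm, and by (2.5) the record can change only within $As$ of a closed minimizer. It therefore stays in $[b-\epsilon,b]$, and it is at least the value of every open minimizer.

Take $r$ small enough that the balls of radius $3r$ around the critical points are disjoint. Enlarge $R$ so that $B(0,R)$ contains them all. We chain four steps. Each achieves its goal, or success, with conditional probability at least $c$.

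*Step 1: return to $B(0,R)$.* Since $V_i\le\epsilon^{-1/2}$, Lemma 2.1 with $p=1$ brings $Z$ into $B(0,R)$ within $CL/\epsilon$ steps, with probability at least $1/2$.

*Step 2: leave the neighbourhood of a critical point.* Suppose that $Z$ is within $r$ of a critical point, which we place at the origin. Let $\tau$ be the time of success or of exit from $B(0,r)$. We show that the expected wait for $\tau$ is at most $\epsilon^{-1-\alpha+o(1)}\Delta^{-\nu}$. Markov's inequality then completes the step.

If the point is not a minimizer, diagonalize its Hessian, with eigenvalues $\lambda_n$. Choose $Q(x)=\frac12\sum q_nx_n^2$ with $q_n\lambda_n<0$ and $\sum q_n=1$. This is possible because some $\lambda_n$ is negative. For small $r$ we have $\nabla Q\cdot\nabla U\le0$ on $B(0,2r)$. Hence
$$\mathbb E_jQ(Z_{j+1})-Q(Z_j)\ge\eta\epsilon_j-C|F_j|(|Y_j|+|F_j|),$$
$$\mathbb E_j|Y_{j+1}|^2-|Y_j|^2\le-c|Y_j|^2+C|F_j|^2+2\eta d\epsilon_j.$$
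The conditional increment of $Q(Z_j)-|Y_j|^2/(4d)$ is thus at least $\eta\epsilon_j/2-C|F_j|^2$, with $C$ independent of $K$. By (2.5), we can fix $K$ so that this is at least $\eta\epsilon/4$. The expected wait is at most $C/\epsilon$.

If the point is an open minimizer, Lemma 2.5(i) with $p=2$ gives the same bound.

If it is a closed minimizer with value $m$, put $z=\min\{r^2,(m+\epsilon-b)/\Lambda\}\ge0$. When $z\ge\ell^2$ we have $z\ge c\Delta$, and Lemma 2.5(ii) bounds the expected wait by
$$C\epsilon^{-1}z^{-\nu-\alpha}\le C\epsilon^{-1-\alpha}\Delta^{-\nu}.$$
When $z<\ell^2$ we have $\Delta\le C\ell^2$, and we use Lemma 2.5(ii) with $z=0$ instead. It shows that
$$\Psi_j=\max\{|Z_{j\wedge\tau}|,\ell\}^{p_+}+\mathbf 1_{\{\tau\le j\}}$$
is a submartingale, and its expectation is bounded. Over any $n_0$ steps begun before $\tau$, it gains at least $\epsilon^{p_+/2+o(1)}$ in conditional expectation. If these steps begin with $|Z|\ge\ell$, this follows from Lemma 2.5(ii). Otherwise $\Psi$ begins at its minimal value, and Lemma 2.4 applies with $|y|=2\ell$. The expected wait is therefore at most $\epsilon^{-1-\nu-\alpha+o(1)}$, as required.

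*Step 3: cross the flattened region.* Now $Z$ is in $B(0,R)$ and at distance at least $r$ from all critical points. Since $d\ge2$, there is a path of bounded length from $Z$ to a point at distance $r/4$ from a global minimizer, staying at distance at least $r/4$ from all critical points.

On the $r/8$-neighbourhood of such paths, $|\nabla U|\ge\gamma$ for some fixed $\gamma>0$. Fix $r'\le r/8$ with $\Lambda r'\le\gamma/10$, and then fix $\delta'>0$ much smaller than $r'$. Let $y$ be the first point of the path with $U(y)\le b+\delta'$, or the endpoint if there is none.

For fixed $T>0$, the partial sums of the noise over $\lceil T/\epsilon\rceil$ steps are samples of a Brownian motion run for a time of order $T$. By the Cameron–Martin formula, they follow any path of bounded length to any fixed precision with probability bounded below.

If $y$ is not the starting point, then $U\ge b+\delta'/2$ on a thin tube around the path up to $y$. There $|F_j|\le C(\delta')\epsilon$. Choose $T$ so small that the accumulated force is less than a quarter of the tube's radius. If the noise follows the path to that precision, then by induction $X$ and $Z$ stay in the tube. They end within $\delta'$ of $y$.

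If $U(y)>b+\delta'$, then $Z$ is now within $r/2$ of a global minimizer and we go to Step 4. Otherwise put $e=\nabla U(y)/|\nabla U(y)|$. Let the noise next follow the segment from $0$ to $-r'e$, to precision $\delta'$. While $X_j\in B(y,r')$, the vector $-F_j$ lies in the convex cone
$$\Gamma=\{w:\ -w\cdot e\ge|w|/2\}.$$
So $X_j=y+w_j+O(\delta')$, where $w_j\in\Gamma$ and $|w_j|$ is at least the length of the segment covered so far. The increments of $w_j$ are $o(1)$. At the first time that $|w_j|\ge r'/2$, we therefore still have $X_j\in B(y,r')$, and
$$U(X_j)\le b-\gamma r'/5+C\delta'<b-\epsilon.$$
This is a new record away from the minimizers, hence a contact.

*Step 4: descend.* Start within $r/2$ of a global minimizer and apply Lemma 2.5(i) with $p=2$. The probability of reaching distance $r$ before success is at most $1/4$, and the expected wait for one of these events is at most $C/\epsilon$. ∎

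### 2.6. Wrapping up the proof

Take $\alpha$ so small that $a(\sigma+4\alpha)<1$. For large $k$, set
$$\epsilon=\epsilon_k,\qquad n=\lceil\epsilon^{-\sigma-4\alpha}\rceil,\qquad k_0=k-2n\ge k/2,$$
and use the window $[k_0,k]$.

*The record reaches $U_{min}+\epsilon$.* Suppose that the record is in a stage $I$. Wait $L^2$ steps for a calm time and apply Proposition 2.1. Then use Lemma 2.4 to bring $U(X)$ within $\epsilon$ of the value of the open minimizer that was reached. By the choice of cuts, this takes the record out of $I$.

We have $\Delta\ge cD_I$. Put $n_I=C\epsilon^{-1-2\alpha}D_I^{-\nu}$. With conditional probability at least $\epsilon^{o(1)}$, a block of $n_I$ steps started in $I$ thus contains the time $\zeta$, or the exit from $I$, or a contact counted in Lemma 2.3. The first two occur only once. So the expected number of blocks spent in $I$ before $\zeta$ is at most $\epsilon^{o(1)}\sqrt{D_I/\epsilon}$.

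Let $T_*$ be the first time that the record is at most $U_{min}+\epsilon$. From any starting time, the conditional expected wait for $T_*\wedge\zeta$ is at most
$$\epsilon^{-3/2-2\alpha+o(1)}\sum_ID_I^{1/2-\nu}\le\epsilon^{-\max\{3/2,\,1+\nu\}-2\alpha+o(1)},$$
since $\epsilon\le D_I\le C$ and there are $O(L)$ stages. If every minimizer is global, then $\Delta=1$ and the factor $D_I^{-\nu}$ is absent. In both cases the bound is $\epsilon^{-\sigma-2\alpha+o(1)}$. By repetition, the event $T_*>k_0+n$ is negligible.

*The iterate concentrates.* Discard a negligible event. By (2.6) and (2.7), the last $n/2$ times of the window are then calm and free of interruptions. At these times only global minimizers are open, and $\Delta\ge c$.

Let $W_j$ be the distance from $Z_j$ to the global minimizers, and consider dyadic radii $u=2^{-t}r\ge4\ell$. We apply repetition to Proposition 2.1 and to Lemma 2.5(i) with $p=2$. Outside another negligible event, the following hold during these last $n/2$ times:

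- every stretch of $C\epsilon^{-1-3\alpha}$ steps contains a time with $W_j\le\ell$;
- for each $u$, every stretch of $Cu^2\epsilon^{-1-3\alpha}$ steps contains a time with $W_j\notin(\ell,u)$.

The theorem is trivial for $\delta\le\epsilon^{1-\alpha/\nu}$, so assume that $\delta$ is larger. If $U(X_k)>U_{min}+\delta$, then $W_k\ge c\sqrt\delta\gg\ell$. Let $i$ be the last time before $k$ with $W_i\le\ell$, and let $u$ be the largest of our radii reached during $[i,k]$. Then $u\ge c\sqrt\delta$, and the two properties above give $k-i\le Cu^2\epsilon^{-1-3\alpha}$.

For fixed $i$ and $u$, the excursion starts with $W_{i+1}\le2\ell$. By Lemma 2.5(i) with $p=p_-$, it reaches $u$ before returning to $\ell$ with probability at most $(2\ell/u)^{p_-}$. Up to negligible terms, a union bound gives
$$\mathbb P\big(U(X_k)>U_{min}+\delta\big)\le C\sum_{u\ge c\sqrt\delta}u^2\epsilon^{-1-3\alpha}\Big(\frac{2\ell}{u}\Big)^{p_-}\le\epsilon^{-3\alpha+o(1)}\Big(\frac\epsilon\delta\Big)^{\nu-\alpha}\le\epsilon^{-5\alpha}\Big(\frac\epsilon\delta\Big)^{\nu}.$$
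Since $\alpha$ is arbitrarily small and small $k$ can be absorbed into $B$, Theorem 1.1 follows. ∎

## 3. Failure under fast cooling

### 3.1. Proof of Theorem 1.2

Normalize $x_*=0$ and $U_{min}=0$. Choose $\alpha>0$ with $a(3/2-2\alpha)>1$, and put
$$L_j=\ln(1/\epsilon_j),\qquad n_j=\lceil\epsilon_j^{-1+\alpha}\rceil,\qquad\omega(k_0)=\sum_{j\ge k_0}\epsilon_j^{3/2-2\alpha}.$$
Then $\omega(k_0)\to0$ as $k_0\to\infty$. We call $j$ a *record time* if $h_j=0$.

#### 3.1.1. Auxiliary results

Let $T=\eta(2+\sup f')$ and $S(x)=\{x-t\nabla U(x):\eta^2\le t\le T\}$. The quadratic part $U_2$ of $U$ at $0$ satisfies
$$U_2(x-t\nabla U_2(x))\ge(\eta^2\lambda-1)^2U_2(x)\qquad(t\ge\eta^2),$$
and $(\eta^2\lambda-1)^2>1$. We can therefore choose $b,\kappa,\delta>0$ with three properties. First, $3b<\mathcal M_1$. Second, $\{U\le3b\}$ lies in a ball on which $U$ is strongly convex. Third,
$$U(x)\in[b/2,b]\ \Longrightarrow\ U\ge U(x)+\kappa\ \text{ on the }\delta\text{-neighbourhood of }S(x). \tag{3.1}$$

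A near miss of the record level also produces a large force. We measure it by
$$\xi_j=\frac{\epsilon_j}{\epsilon_j+h_j}\,\mathbf 1\big\{0<h_j\le\sqrt{\epsilon_j},\ \ \mathcal M_{j-1}\in[b/2,b],\ \ |N_{j-2}|\le L_j^{0.6}\big\}.$$

**Lemma 3.1.** *For large $j$, $\ \mathbb E_{j-2}\,\xi_j\le\epsilon_j^{1/2-\alpha}\,\mathbb P_{j-2}(h_j=0)$.*

**Proof.** Write $\epsilon=\epsilon_j$ and $L=L_j$. Let $E$ be the set of positions of $X_j$ for which $\xi_j>0$, and assume that it is non-empty. Let $\varphi^*$ be the supremum over $E$ of the conditional density of $X_j$.

The set $E$ lies in a ball of radius $C\sqrt\epsilon L^{0.6}$. On $E$ we have $|\nabla U|\ge c$, and the level sets of $U$ are convex surfaces. The coarea formula gives
$$\mathbb E_{j-2}\,\xi_j\le C\varphi^*(\sqrt\epsilon L^{0.6})^{d-1}\int_0^{\sqrt\epsilon}\frac{\epsilon\,dh}{\epsilon+h}\le\varphi^*\epsilon^{(d+1)/2+o(1)}.$$
Every point of $E$ is within $C\sqrt\epsilon$ of a ball of radius $\sqrt\epsilon$ contained in $\{U\le\mathcal M_{j-1}\}$. Hence $\mathbb P_{j-2}(h_j=0)\ge e^{-CL^{0.6}}\varphi^*\epsilon^{d/2}$. ∎

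Fix a small $\delta_1>0$, and then a large $k_0$. The $\mathcal F_{k_0}$-measurable event
$$E_0=\big\{\mathcal M_{k_0+1}\in(3b/4,b),\quad U(X_{k_0}),U(X_{k_0+1})\in(2b,3b),\quad|Y_{k_0}|<\sqrt{\epsilon_{k_0}}\big\}$$
has positive probability by Section 2.1. Let $\tau$ be the first time $j>k_0$ at which one of the following fails:

(a) $V_j\le\epsilon_j^{-1/2}$ and $|N_{j-1}|\le L_j^{0.6}$;

(b) $\big|\sum_{t=i}^{j-1}\sqrt{2\eta\epsilon_t}N_t\big|\le\delta_1$ for all $i\in[k_0,j)$ with $j-i\le n_i$;

(c) $\sum_{t=k_0}^j\xi_t\le\delta_1$.

**Lemma 3.2.** *On $E_0$, the following hold between $k_0$ and $\tau-1$. The record stays above $b/2$. Record times occur in groups of the form $\{j\}$ or $\{j,j+1\}$. A group starting at $j$ is followed by no record time in $[j+2,j+n_j]$.*

**Proof.** We use induction over the groups. Let $i=k_0$ for the first group, and $i=j'+n_{j'}$ if the previous group started at $j'$. The induction hypothesis includes $|Y_i|\le\epsilon_i^{1/2-\alpha}$. Let $j>i$ be the next record time.

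For $i\le t<j$, (2.2) and (a) give $|F_t|\le C\sqrt{\epsilon_t}+C\xi_t$. Summing the geometrically damped recursion for $Y$, we obtain
$$|Y_{j-1}|+|Y_j|\le C\epsilon_j^{1/2-\alpha}+C\sum_{t=i}^{j-1}\xi_t. \tag{3.2}$$
Since $U(X_{j-1})\ge\mathcal M_{j-1}$, the times $j$ and $j+1$ together lower the record by at most a constant times (3.2).

The intervals $[j,j+n_j)$ attached to successive groups are disjoint, and $n_j\le j$ because $a<1$. Therefore
$$\sum_{\text{groups}}\epsilon_j^{1/2-\alpha}\le C\omega(k_0). \tag{3.3}$$
The total decrease of the record so far is thus at most $C\omega(k_0)+C\delta_1<b/4$.

Put $x=X_j$ and $G=\nabla U(x)$. By (3.2), $X_{j+1}$ and $Z_j$ equal $x+O(\delta_1)$. We have $F_j=G$, because $j$ is a record time, and $F_{j+1}=g_{j+1}G+O(\delta_1)$. By (2.1),
$$X_{j+2}=x-\eta^2G+O(\delta_1),\qquad Z_{j+2}=x-\eta(1+g_{j+1})G+O(\delta_1).$$
Both points are within $O(\delta_1)$ of the segment $S(x)$.

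While $X_t$ is within $\delta$ of $S(x)$, (3.1) gives $h_t\ge\kappa$, so $|F_t|\le C\epsilon_j$. By (b), $Z$ then moves by at most $C\epsilon_jn_j+\delta_1$ up to time $j+n_j$. Since $\eta\le1$, the point $X_{t+1}$ is a convex combination of $X_{j+2},Z_{j+2},\dots,Z_t$. It therefore remains within $O(\delta_1)<\delta$ of $S(x)$.

So there is no record time in $[j+2,j+n_j]$. At the end of this interval,
$$|Y_{j+n_j}|\le C(1-\eta)^{n_j-2}+C\sqrt{\epsilon_j}L_j^{0.6}\le\epsilon_{j+n_j}^{1/2-\alpha},$$
which closes the induction. ∎

#### 3.1.2. Wrapping up the proof

Work on $E_0$, conditionally on $\mathcal F_{k_0}$. The probability that (a) or (b) ever fails tends to $0$ as $k_0\to\infty$. This follows from Lemma 2.1 and Gaussian tail bounds, since the sums in (b) have variance $O(\epsilon_i^\alpha)$.

For (c), note that $\xi_{k_0}=\xi_{k_0+1}=0$ and that $\{j\le\tau+1\}\in\mathcal F_{j-2}$. Lemma 3.1, Lemma 3.2 and (3.3) give
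$$\mathbb E_{k_0}\sum_{j=k_0+2}^{\tau+1}\xi_j\le\mathbb E_{k_0}\sum_{j=k_0+2}^{\tau+1}\epsilon_j^{1/2-\alpha}\mathbf 1_{\{h_j=0\}}\le C\omega(k_0)+2\epsilon_{k_0}^{1/2-\alpha}.$$
The right side tends to $0$. By Markov's inequality, for large $k_0$ we have $\tau=\infty$ with conditional probability at least $1/2$. On this event $\inf_kU(X_k)\ge b/2>0$. ∎

### 3.2. Proof of Theorem 1.3

Place $x_*$ at the origin and put $m=U(x_*)$. Since $a(1+\nu)>1$ and $a<1$, we can choose $\alpha,\kappa>0$ with
$$ap_-(1/2-\kappa)>1,\qquad a(1+3\alpha)<1.$$
We apply Section 2 to the window $[2^n,2^{n+1}]$, with $\epsilon=\epsilon^{(n)}:=\epsilon_{2^{n+1}}$. Put $u_n=2^{-a\kappa n}$. Let $G_n$ be the event that the time $2^n$ is calm and
$$|Z_{2^n}|\le u_n,\qquad m\le\mathcal M_{2^n}\le m+\epsilon^{(n)}.$$
For large $n$ it has positive probability, by Section 2.1 and the hypothesis $m\le\mathcal M_1$.

Work on $G_n$. Before $\zeta$, and while $Z\in B(0,r)$, (2.7) excludes contacts. All times are then calm, the record stays at least $m$, and Lemma 2.5(i) applies. It has three consequences.

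- The probability that $Z$ reaches radius $\sqrt{u_n}$ before $B(0,\ell)$ is at most $u_n^{p_-/2}$.
- The probability that some excursion from $B(0,\ell)$ in the window reaches radius $u_{n+1}$ is at most $2^n(2\ell/u_{n+1})^{p_-}\le C2^{-cn}$.
- Outside these two events and a negligible one, $Z$ visits $B(0,\ell)$ in every stretch of $C\epsilon^{-1-\alpha}$ steps.

The last property gives at least $\epsilon^{-\alpha}$ successive occasions to apply Lemma 2.4 with $y=0$. It is negligible that none of them brings the record below $m+\epsilon^{(n+1)}$. Finally, (2.6) shows that the time $2^{n+1}$ is calm for the next window.

Hence, on $G_n$, with conditional probability at least $1-C2^{-cn}$, the event $G_{n+1}$ occurs and $|X_j|\le\sqrt{u_n}+v$ throughout the window. These failure probabilities are summable. Starting from a large $n$, we conclude that $X_k\to x_*$ with positive probability. ∎
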